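\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp Last-Iterate Rates for GADMM:\\ The Second-Roughest Loss Sets the Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When workers connected in a chain train a common model, every iteration costs communication. The Group Alternating Direction Method of Multipliers (GADMM) of Elgabli et al.\ converges in this setting for convex losses, and general ADMM theory bounds its residuals and objective error at the last iterate by $o(1/\sqrt k)$. We prove that the unmodified algorithm, with any fixed penalty, has the rate $o(1/k)$ as soon as all losses but one have $\nu$-H\"older gradients near the solution with $\nu>1/3$. For $\nu\le 1/3$ the rate is $O(k^{-(1+\nu)/(2-2\nu)})$. Examples in dimension at most two show that these exponents and the threshold $1/3$ are optimal, and that a second nonsmooth worker cannot be allowed. The same upper bounds hold for arbitrary convex losses if a single one is uniformly convex of degree $1+1/\nu$. Furthermore, we determine the worst-case number of iterations on each H\"older class up to a constant factor, simultaneously in the accuracy, the number of workers, the penalty, the smoothness constant and the initial distance.
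\end{abstract}

\section{Introduction}

Many distributed learning tasks ask $N$ workers to minimize a sum $\sum_{n=1}^N f_n(\theta)$ of private losses without a parameter server. For such tasks, \citet{gadmm} introduced GADMM. The workers form a chain and are split into a \emph{head} group and a \emph{tail} group. The groups update in turn, and each worker talks to at most two others. The main theorem of that paper assumes closed, proper, convex losses and a saddle point of the Lagrangian. It concludes that the primal residual, the dual residual and the optimality gap tend to zero, and gives no rate.

Since GADMM is a two-block ADMM, these three quantities are $o(1/\sqrt k)$ by the results of \citet{dy16}. The known ways to a faster rate are to average the iterates, to change the algorithm, or to assume strong convexity or smoothness of a whole block. This leaves open how fast the models actually held by the workers converge for smooth losses without strong convexity, and how that speed depends on the length of the chain.

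We answer both questions. The worst-case rate is $k^{-\alpha(\nu)}$, where
\[
\alpha(\nu)=\min\Big\{1,\frac{1+\nu}{2(1-\nu)}\Big\}
\]
and $\nu$ is the \emph{second smallest} H\"older exponent among the gradients of the losses. Here $\nu=0$ stands for no regularity at all, and $\alpha(1)=1$. Thus one worker may hold any convex regularizer or constraint, and the full exponent $1$ is reached already at $\nu=1/3$. The penalty does not have to be tuned.

\section{Related Works and Contributions}

\textbf{ADMM for General Convex Problems.} Convergence of two-block ADMM is classical \citep{eb92,boyd}. Averaged iterates have the rate $O(1/k)$ \citep{hy12}. At the last iterate, \citet{hy15} proved that the step length is nonincreasing and $O(1/\sqrt k)$. \citet{dy16} obtained $o(1/\sqrt k)$ for the residuals and the objective error, with infinite-dimensional examples showing that the exponent is optimal. All rates in this paper refer to unsquared norms. Adding momentum to the underlying fixed-point iteration gives $o(1/k)$ \citep{bn23}, but this is a different algorithm.

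\textbf{Last-Iterate Rates under Regularity.} The closest earlier work is \citet{dy17}. For Douglas--Rachford splitting with an $L$-smooth term, they prove $o(1/k)$ at the last iterate if the step size is below about $1.247/L$. For larger steps they bound the objective error at the best iterate. \citet{lh26} find the exact last-iterate objective bound on a wider, still bounded, range of steps. \citet{zak} prove exact $O(1/k)$ bounds for ADMM with a strongly convex block and a bounded penalty. These results do not cover smooth losses on a chain. For $N\ge4$ each group contains a worker with two links. As a function of the link variables, each block is therefore infinite outside a proper subspace, however smooth the losses are.

\textbf{Decentralized ADMM.} \citet{shi} and \citet{mo17} prove linear rates for smooth, strongly convex losses, and the latter also give an ergodic $O(1/k)$ rate for convex losses. \citet{ggadmm} extend GADMM to bipartite graphs, with asymptotic convergence for convex losses and a linear rate for smooth, strongly convex ones. Spectral analyses of the quadratic or locally quadratic case appear in \citet{iut} and \citet{fb17}.

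\textbf{Contribution.} We strengthen the convergence theorem of \citet{gadmm} to a sharp rate theorem.
(i) We improve the last-iterate exponent from $1/2$ to $\alpha(\nu)$ for every $\nu>0$ and every penalty (Theorem~\ref{thm:rate}).
(ii) We give matching upper and lower bounds on the number of iterations in all parameters (Theorem~\ref{thm:complexity}).
(iii) We show by fixed instances that the exponents are optimal, and that some regularity is necessary for any improvement on $o(1/\sqrt k)$ (Theorem~\ref{thm:tight}).

Several ingredients are borrowed. Tracking the Lagrangian, and controlling multipliers through gradients, are standard in nonconvex ADMM \citep{hlr16}. Our lower bounds start from the slow rotation of Douglas--Rachford splitting between nearly parallel lines \citep{bbnpw,dy16}. \citet{dy16} place infinitely many such rotations in orthogonal planes, whereas we nest them in a single plane.

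Sections~\ref{sec:problem} and~\ref{sec:alg} fix the problem and the algorithm. Section~\ref{sec:conv} gives the rates, Section~\ref{sec:ext} the iteration complexity, and Section~\ref{sec:tight} the slow instances. Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

For $N\ge2$ workers with losses $f_n:\R^d\to\R\cup\{+\infty\}$, consider
\begin{equation}
\min_{\theta_1,\dots,\theta_N}\ \sum_{n=1}^N f_n(\theta_n)\qquad\text{s.t.}\quad \theta_n=\theta_{n+1},\quad n=1,\dots,N-1,
\end{equation}
with optimal value $f^\star$ and augmented Lagrangian
\[
\mathcal L_\rho(\theta,\lambda)=\sum_{n=1}^N f_n(\theta_n)+\sum_{n=1}^{N-1}\ip{\lambda_n,\theta_n-\theta_{n+1}}+\frac\rho2\sum_{n=1}^{N-1}\|\theta_n-\theta_{n+1}\|^2 .
\]
Throughout we make the assumptions of \citet{gadmm}: \emph{each $f_n$ is closed, proper and convex, and $\mathcal L_0$ has a saddle point.} We write a saddle point as $(\theta^\star,\lambda^\star)$, where $\theta^\star\in\R^d$ is the common model.

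For $H>0$ and $\nu\in(0,1]$, a loss $f$ is \emph{$(H,\nu)$-smooth} on an open set if it is differentiable there and $\|\nabla f(\theta)-\nabla f(\theta')\|\le H\|\theta-\theta'\|^\nu$ on that set. We write $m\sim n$ for neighbors in the chain, and $\deg_n\in\{1,2\}$ for the number of neighbors of $n$. Link $n$ joins workers $n$ and $n+1$.

\section{The Algorithm: GADMM}\label{sec:alg}

The heads $\mathcal N_h$ are the odd workers and the tails $\mathcal N_t$ are the even workers. Fix $\rho>0$ and any initial point $(\theta^0,\lambda^0)$. Iteration $k\ge1$ has three steps.
\begin{enumerate}
\item[1)] The heads minimize $\mathcal L_\rho$ over their own models, using the tail models and multipliers of iteration $k-1$.
\item[2)] The tails minimize $\mathcal L_\rho$ over their own models, using the new head models and $\lambda^{k-1}$.
\item[3)] The multipliers become $\lambda_n^k=\lambda_n^{k-1}+\rho(\theta_n^k-\theta_{n+1}^k)$.
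\end{enumerate}
Each subproblem is strongly convex and so has a unique solution. The primal and dual residuals are
\[
r_n^k=\theta_n^k-\theta_{n+1}^k,\qquad s_n^k=\rho\sum_{m\sim n}(\theta_m^k-\theta_m^{k-1})\quad(n\in\mathcal N_h),\qquad s_n^k=0\quad(n\in\mathcal N_t).
\]
The theorem of \citet{gadmm} says that the total error
\[
\E_k=\|r^k\|+\|s^k\|+\Big|\sum_{n=1}^Nf_n(\theta_n^k)-f^\star\Big|
\]
tends to zero. We also use their Lyapunov function $V_k$, and the step length $e_k$ in the same norm:
\begin{align*}
V_k&=\rho\sum_{n\in\mathcal N_t}\deg_n\|\theta_n^k-\theta^\star\|^2+\frac1\rho\|\lambda^k-\lambda^\star\|^2,\\
e_k^2&=\rho\sum_{n\in\mathcal N_t}\deg_n\|\theta_n^k-\theta_n^{k-1}\|^2+\rho\|r^k\|^2 .
\end{align*}
Any saddle point may be used in $V_k$.

\section{Convergence Analysis}\label{sec:conv}

Replacing $\theta$, $\lambda$ and $f_n$ by $\sqrt\rho\,\theta$, $\lambda/\sqrt\rho$ and $f_n(\cdot/\sqrt\rho)$ turns the penalty into $1$. This leaves $V_k$, $e_k$ and the objective values unchanged, and replaces $H$ by $H\rho^{-(1+\nu)/2}$. \emph{In the lemmas and in all proofs we therefore take $\rho=1$.}

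We begin with the optimality conditions. Put $\lambda_0=\lambda_N=0$. A pair $(\theta^\star,\lambda^\star)$ is a saddle point exactly when $g_n^\star:=\lambda_{n-1}^\star-\lambda_n^\star\in\partial f_n(\theta^\star)$ for all $n$. Likewise, a sequence is a run of GADMM exactly when, for all $k\ge1$ and all $n$,
\begin{equation}\label{eq:opt}
\lambda^k=\lambda^{k-1}+r^k,\qquad g_n^k:=\lambda_{n-1}^k-\lambda_n^k-s_n^k\in\partial f_n(\theta_n^k).
\end{equation}

Next, we attach variables to the links. Let $x_n^k$ and $z_n^k$ be the models at the head end and at the tail end of link $n$, each minus $\theta^\star$. Let $y_n^k=(-1)^{n-1}(\lambda_n^k-\lambda_n^\star)$. Define
\[
w^k=(z^k,y^k),\qquad v^k=(a^k,b^k)=w^k-w^{k-1}.
\]
Then $V_k=\|w^k\|^2$, $e_k=\|v^k\|$ and $x^k=z^k+b^k$. Finally, monotonicity of subdifferentials gives
\[
M_{j,l}:=\sum_{n=1}^N\ip{g_n^j-g_n^l,\theta_n^j-\theta_n^l}\ge0 .
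\]
The first lemma collects known properties of ADMM \citep{boyd,hy15,dy16} in the form we need.

\begin{lemma}\label{lem:basic}
(i) The sequences $V_k$ and $e_k$ are nonincreasing, and $\sum_{j>k}e_j^2\le5V_k$ for $k\ge0$. For $k,h\ge1$,
\begin{equation}\label{eq:lag}
\sum_{j>k}M_{j+h,j}\le\tfrac12h^2e_k^2 .
\end{equation}
(ii) For $k\ge2$ we have $\|r^k\|\le e_k$, $\|s^k\|\le\sqrt2e_k$ and
\[
\Big|\sum_nf_n(\theta_n^k)-f^\star\Big|\le\big(\sqrt{V_0}+\|\lambda^\star\|\big)e_k .
\]
Conversely, $e_k\le C_N\E_k$ with $C_N$ depending only on $N$.

\noindent(iii) The iterates converge to a saddle point, and $\E_k=o(k^{-1/2})$.
\end{lemma}

The next lemma holds without further assumptions. It says that the model step $a^j$ and the multiplier step $b^j$ each vary slowly. It also says that the \emph{smaller} of the two controls the whole step, up to a term that corresponds to the rate $1/k$.

\begin{lemma}\label{lem:balance}
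Let $k,T\ge1$ and $I=\{k+1,\dots,k+T\}$. Then
\begin{align}
\sum_{j>k}\|v^{j+1}-v^j\|^2&\le5e_k^2,\label{eq:second}\\
\sum_{j\in I}e_j^2&\le3\min\Big\{\sum_{j\in I}\|a^j\|^2,\ \sum_{j\in I}\|b^j\|^2\Big\}+7\sqrt{V_k}\,e_k.\label{eq:balance}
\end{align}
\end{lemma}

Together, these bounds limit the time needed to halve the step length.

\begin{lemma}\label{lem:band}
Let $\Gamma\ge1$, and let $\Omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that
\begin{equation}\label{eq:stab}
\|y^j-y^l\|^2\le\Omega(M_{j,l})+\Gamma\|v^j-v^l\|^2\qquad\text{for all }j,l\ge1,
\end{equation}
or that \eqref{eq:stab} holds with $z$ in place of $y$. Then, with an absolute constant $C$ and for every $\varepsilon>0$,
\[
\#\{k\ge1:\varepsilon<e_k\le2\varepsilon\}\le C\Big(\Gamma+\frac{\sqrt{V_0}}{\varepsilon}+\frac{\Omega(\varepsilon^2)}{\varepsilon^2}\Big).
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}. The idea behind Lemma~\ref{lem:band} is that, within a stretch of $T$ iterations of comparable speed, the trajectory is typically almost straight for about $\sqrt T$ iterations. We apply \eqref{eq:stab} at that lag, where a H\"older condition gives much more than it does for consecutive iterates. This leads to the main result.

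\begin{theorem}\label{thm:rate}
Run GADMM with any $\rho>0$ from any initial point, and let $\theta^\star$ be the limit of the models. Suppose that for some $\nu\in(0,1]$, some worker $n_0$ and some open ball $\mathcal B$ centered at $\theta^\star$, one of the following holds.
\begin{itemize}
\item[(S)] For some $H$, every $f_n$ with $n\ne n_0$ is $(H,\nu)$-smooth on $\mathcal B$.
\item[(U)] For some $\mu>0$, we have $\ip{g-g',\theta-\theta'}\ge\mu\|\theta-\theta'\|^{1+1/\nu}$ whenever $\theta,\theta'\in\mathcal B$, $g\in\partial f_{n_0}(\theta)$ and $g'\in\partial f_{n_0}(\theta')$.
\end{itemize}
Then the primal residual, the dual residual and the optimality gap satisfy
\[
\E_k=\begin{cases}o(1/k),&\nu>1/3,\\[2pt] O\big(k^{-(1+\nu)/(2-2\nu)}\big),&\nu\le1/3.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Under (S), we sum \eqref{eq:opt} from both ends of the chain towards $n_0$. This expresses each multiplier through dual residuals and gradients of smooth losses only, and gives \eqref{eq:stab}. Under (U), the model of worker $n_0$ controls the other models, which gives \eqref{eq:stab} for $z$. We then add up the halving times.

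Condition (S) with $\nu>1/3$ covers least squares, logistic regression and the losses $|\cdot|^q$ with $q>4/3$, together with any convex regularizer or constraint at one worker. Condition (U) with $\nu=1$ covers arbitrary convex losses if one worker adds a ridge term.

\begin{remark}\label{rem:subspaces}
Several workers may be nonsmooth, provided their nonsmooth directions are independent. Theorem~\ref{thm:rate} remains true if $f_n=\hat f_n+h_n$ for all $n$, where $\hat f_n$ is finite, convex and $(H,\nu)$-smooth on $\mathcal B$, the convex function $h_n$ depends only on the projection of $\theta$ onto a subspace $E_n$, and the sum $E_1+\dots+E_N$ is direct. This is also proved in Appendix~\ref{app:rate}.
\end{remark}

\section{Extension to Finite Accuracy: Iteration Complexity}\label{sec:ext}

We now make the dependence on all parameters explicit. Fix $N$, $\rho$, $H$, $\nu$ and $R>0$. Consider all dimensions, losses and initial points such that all losses except possibly one are $(H,\nu)$-smooth on $\R^d$, and $V_0\le R^2$ for some saddle point. Let $K(\varepsilon)$ be the supremum, over this class, of the first $k\ge1$ with $e_k\le\varepsilon$. By Lemma~\ref{lem:basic}(ii), this criterion controls all three parts of $\E_k$. The general theory gives $K(\varepsilon)=O(R^2/\varepsilon^2)$.

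\begin{theorem}\label{thm:complexity}
Let $0<\varepsilon\le R$.
\begin{itemize}
\item[(i)] For $\nu=1$, put $\tau=N^2(1+H/\rho)$. Then, up to absolute constant factors,
\[
K(\varepsilon)\asymp\frac R\varepsilon+\tau\log\Big(1+\frac{R^2}{\tau\varepsilon^2}\Big).
\]
\item[(ii)] For $0<\nu<1$, up to factors that depend only on $\nu$,
\[
K(\varepsilon)\asymp\frac R\varepsilon+N^2\log\Big(1+\frac{R^2}{N^2\varepsilon^2}\Big)+\min\Big\{\frac{R^2}{\varepsilon^2},\ \frac1\rho\Big(\frac{N^{3+\nu}H^2}{\varepsilon^{2-2\nu}}\Big)^{\frac1{1+\nu}}\Big\}.
\]
\end{itemize}
The lower bounds are attained with $d\le4$.
\end{theorem}

Appendix~\ref{app:complexity} contains the proof. For Lipschitz gradients the theorem identifies two phases. For the first order-$\tau$ iterations, the general bound $R/\sqrt k$ is tight. After order $\tau\log\tau$ iterations, the worst case is of order $R/k$, and $N$, $H$ and $\rho$ no longer enter except through $R$.

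\section{Tightness Results}\label{sec:tight}

The instances behind Theorem~\ref{thm:complexity} depend on $\varepsilon$, whereas Theorem~\ref{thm:rate} concerns one fixed instance as $k\to\infty$. The exponents are optimal in this stronger sense as well.

\begin{theorem}\label{thm:tight}
Fix $N\ge2$, $\rho>0$ and two workers $n_1<n_2$. In each of the following statements, GADMM starts from $\theta^0=0$ and $\lambda^0=0$.
\begin{itemize}
\item[(i)] Let $0<\nu\le1/3$. There is an instance with $d=2$, and $f_n=0$ for $n\notin\{n_1,n_2\}$, in which all gradients are locally $\nu$-H\"older, (U) also holds, and
\[
\limsup_{k\to\infty}k^{(1+\nu)/(2-2\nu)}\,\E_k>0 .
\]
\item[(ii)] Let $\epsilon_k>0$ tend to zero. There is an instance with $d=2$, and $f_n=0$ for $n\notin\{n_1,n_2\}$, such that $\limsup_k\sqrt k\,\E_k/\epsilon_k=\infty$.
\item[(iii)] For every $\epsilon>0$ there is an instance with $d=1$ and polynomial losses such that $\limsup_kk^{1+\epsilon}\E_k=\infty$.
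\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. By (i), the rate $o(1/k)$ fails at $\nu=1/3$. By (ii), two nonsmooth workers, wherever they sit, can remove every gain over $o(1/\sqrt k)$. Hence, for any prescribed H\"older exponents of the $N$ gradients, the optimal rate exponent is $\alpha$ evaluated at the second smallest one.

\section{Conclusions and Future Work}\label{sec:concl}

We have determined the last-iterate rate and the worst-case iteration count of GADMM for losses with H\"older gradients. The algorithm needs no modification and no tuning to reach $o(1/k)$, and it tolerates one arbitrary convex loss. The proofs of the upper bounds use the chain mainly to establish \eqref{eq:stab}, so matching bounds for other bipartite graphs are a natural next step. Time-varying chains need a different argument, because the optimal multipliers change with the chain.

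\appendix

\section{Proofs of Lemmas \ref{lem:basic}, \ref{lem:balance} and \ref{lem:band}}\label{app:lemmas}

We allow $\star$ as an iteration index, standing for the constant run at the saddle point, with $w^\star=v^\star=0$. For two indices $j,l$, the prefix $\delta$ denotes the value at $j$ minus the value at $l$.

By \eqref{eq:opt}, for a tail $n$ the vector $g_n^k-g_n^\star$ is the sum of the blocks of $y^k$ on the links at $n$. For a head it is the sum of the blocks of $-y^k-a^k$. Hence, for $k,j,l\in\{1,2,\dots\}\cup\{\star\}$,
\begin{equation}\label{eq:pair}
\sum_n\ip{g_n^k-g_n^\star,\delta\theta_n}=\ip{y^k,\delta z}-\ip{y^k+a^k,\delta x}=-\ip{y^k,\delta b}-\ip{a^k,\delta z+\delta b}.
\end{equation}
Subtracting the case $k=l$ from the case $k=j$ gives
\begin{equation}\label{eq:M}
M_{j,l}=-\ip{\delta y,\delta b}-\ip{\delta a,\delta z}-\ip{\delta a,\delta b}.
\end{equation}
The contribution of the tails to $M_{j,l}$ is $\ip{\delta y,\delta z}$. Therefore
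\begin{equation}\label{eq:tail}
0\le\ip{\delta y,\delta z}\le M_{j,l},\qquad\text{and in particular}\quad\ip{a^k,b^k}\ge0\quad(k\ge2).
\end{equation}
Expanding $\|\delta w-\delta v\|^2$ and using \eqref{eq:M}, we obtain
\begin{equation}\label{eq:energy}
\|w^{j-1}-w^{l-1}\|^2-\|w^j-w^l\|^2=2M_{j,l}+\|\delta a+\delta b\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
\emph{Statement (i).} Taking $l=\star$ and $l=j-1$ in \eqref{eq:energy} shows that $V_k$ and $e_k$ are nonincreasing. With \eqref{eq:tail}, the first choice also gives
\begin{equation}\label{eq:fejer}
e_j^2\le V_{j-1}-V_j\qquad(j\ge2).
\end{equation}
Since $e_1^2\le4V_0$, the bound on $\sum_{j>k}e_j^2$ follows. Telescoping \eqref{eq:energy} at lag $h$ gives $2\sum_{j>k}M_{j+h,j}\le\|w^{k+h}-w^k\|^2\le h^2e_k^2$.

\emph{Statement (ii).} We have $\|r^k\|=\|b^k\|$. Each $s_n^k$ is a sum of at most two blocks of $a^k$, and each block is used once, so $\|s^k\|^2\le2\|a^k\|^2$. Conversely, the increments of the tails $2,4,\dots$ can be recovered successively from $s_1^k,s_3^k,\dots$, so $e_k\le C_N\E_k$. Next, let
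\[
G_k=\sum_n\big[f_n(\theta_n^k)-f_n(\theta^\star)-\ip{g_n^\star,\theta_n^k-\theta^\star}\big]=\sum_nf_n(\theta_n^k)-f^\star+\ip{\lambda^\star,r^k}.
\]
Convexity, \eqref{eq:M} and \eqref{eq:tail} give, for $k\ge2$,
\begin{equation}\label{eq:gap}
0\le G_k\le M_{k,\star}\le-\ip{y^k,b^k}-\ip{z^k,a^k}\le\sqrt{V_k}\,e_k .
\end{equation}
This bounds the optimality gap.

\emph{Statement (iii).} The sequence $e_k^2$ is nonincreasing and summable, so it is $o(1/k)$. The iterates are bounded and $r^k,s^k\to0$. Subdifferentials have closed graphs, so every cluster point is a saddle point by \eqref{eq:opt}. If $V_k$ is centered at a cluster point, it is nonincreasing and tends to zero along a subsequence. Hence the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
For $j\ge2$ write $\Delta a=a^{j+1}-a^j$, $\Delta b=b^{j+1}-b^j$ and $c^j=\Delta a+\Delta b$. By \eqref{eq:energy},
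\begin{equation}\label{eq:drop}
2M_{j+1,j}+\|c^j\|^2=e_j^2-e_{j+1}^2 .
\end{equation}

\emph{Proof of \eqref{eq:second}.} By \eqref{eq:tail},
\[
-\ip{\Delta a,\Delta b}=\ip{a^{j+1}+a^j,b^{j+1}+b^j}-2\ip{a^{j+1},b^{j+1}}-2\ip{a^j,b^j}\le M_{j+1,j-1}.
\]
Thus $\|v^{j+1}-v^j\|^2\le\|c^j\|^2+2M_{j+1,j-1}$. By \eqref{eq:drop} and \eqref{eq:energy}, the sum over $j>k$ is at most $e_{k+1}^2+\|w^{k+1}-w^{k-1}\|^2\le5e_k^2$.

\emph{Proof of \eqref{eq:balance}.} Let $\ell_j=G_j+\ip{y^j,b^j}$, which equals $\mathcal L_0(\theta^j,\lambda^j)-f^\star$. By \eqref{eq:gap}, $\ip{y^j,b^j}\le\ell_j\le-\ip{z^j,a^j}$, so $|\ell_j|\le\sqrt{V_j}e_j$. By convexity,
\[
G_{j+1}-G_j=\sum_n\ip{g_n^j-g_n^\star,\theta_n^{j+1}-\theta_n^j}+\pi_j,\qquad 0\le\pi_j\le M_{j+1,j}.
\]
By \eqref{eq:pair}, the sum on the right equals $-\ip{y^j,\Delta b}-\ip{a^j,a^j+c^j}$. Also, $\ip{y^{j+1},b^{j+1}}-\ip{y^j,b^j}=\ip{y^j,\Delta b}+\|b^{j+1}\|^2$. Hence
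\[
\ell_{j+1}-\ell_j=\|b^{j+1}\|^2-\|a^j\|^2+\pi_j-\ip{a^j,c^j}.
\]
By \eqref{eq:drop}, $|\pi_j-\ip{a^j,c^j}|\le\frac12\|a^j\|^2+\frac12(e_j^2-e_{j+1}^2)$.

Put $A=\sum_I\|a^j\|^2$ and $B=\sum_I\|b^j\|^2$. Shifting the index in $B$ by one changes it by at most $e_{k+1}^2$. Moreover, $e_{k+1}^2\le\sqrt{V_k}e_k$ by \eqref{eq:fejer} and monotonicity. Summing over $I$ therefore gives
\[
|A-B|\le\tfrac12A+\tfrac32e_{k+1}^2+2\sqrt{V_k}e_k\le\tfrac12A+\tfrac72\sqrt{V_k}e_k .
\]
So $A\le2B+7\sqrt{V_k}e_k$ and $B\le\frac32A+\frac72\sqrt{V_k}e_k$. Since $\sum_Ie_j^2=A+B$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:band}]
The indices to be counted, if there are any, form a finite interval $\{k,\dots,k+T\}$. We may assume $T\ge256$. Put $I=\{k+1,\dots,k+T\}$ and $h=\lfloor\sqrt T/16\rfloor$, so that $T/1024\le h^2\le T/256$.

By \eqref{eq:second} and the triangle inequality in $\ell^2$, we have $\sum_{j>k}\|v^{j+i}-v^j\|^2\le5h^2e_k^2$ for $1\le i\le h$. The vector $h^{-1}(w^{j+h}-w^j)$ is the mean of these $v^{j+i}$, so
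\[
\sum_{j>k}\big\|v^j-h^{-1}(w^{j+h}-w^j)\big\|^2\le5h^2e_k^2 .
\]
Now use \eqref{eq:stab}, Jensen's inequality, \eqref{eq:lag} and $e_k\le2\varepsilon$:
\begin{align*}
\sum_{j\in I}\|b^j\|^2&\le10h^2e_k^2+\frac2{h^2}\sum_{j\in I}\|y^{j+h}-y^j\|^2\\
&\le10h^2e_k^2+\frac{2T}{h^2}\,\Omega\Big(\frac{h^2e_k^2}{2T}\Big)+10\Gamma e_k^2
\ \le\ 40(h^2+\Gamma)\varepsilon^2+2048\,\Omega(\varepsilon^2).
\end{align*}
If \eqref{eq:stab} holds for $z$, the same bound holds for $\sum_I\|a^j\|^2$. In both cases \eqref{eq:balance} yields
\[
T\varepsilon^2\le120(h^2+\Gamma)\varepsilon^2+6144\,\Omega(\varepsilon^2)+14\sqrt{V_0}\,\varepsilon .
\]
Since $120h^2\le T/2$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Put $p=1+1/\nu\ge2$ and
\[
\beta=2-\frac4p=\frac{2(1-\nu)}{1+\nu}.
\]
Note that $\beta<1$ exactly when $\nu>1/3$. Let $\mathcal B'$ be the ball concentric with $\mathcal B$ with one third of its radius. We first verify \eqref{eq:stab} for a run whose models all lie in $\mathcal B'$.

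\emph{Condition (S).} We recall the H\"older form of cocoercivity \citep[see, e.g.,][]{yz17}. Let $f$ be convex and $(H,\nu)$-smooth on $\mathcal B$, let $\theta,\theta'\in\mathcal B'$, and put $u=\nabla f(\theta')-\nabla f(\theta)$. The function $\varphi=f-\ip{\nabla f(\theta),\cdot}$ is minimized at $\theta$. Move from $\theta'$ in the direction $-u$ by the distance $t=(\|u\|/H)^{1/\nu}\le\|\theta-\theta'\|$. This stays in $\mathcal B$, so
\[
\varphi(\theta')-\varphi(\theta)\ge t\|u\|-\frac{Ht^{1+\nu}}{1+\nu}=\frac1pH^{-1/\nu}\|u\|^p .
\]
Add the same inequality with $\theta$ and $\theta'$ exchanged. As $(p/2)^{2/p}\le2$, we get
\begin{equation}\label{eq:coco}
\|u\|^2\le2H^{2/(1+\nu)}\ip{u,\theta'-\theta}^{2/p}.
\end{equation}

By \eqref{eq:opt},
\begin{equation}\label{eq:flow}
\lambda_n^k=-\sum_{m\le n}(g_m^k+s_m^k)=\sum_{m>n}(g_m^k+s_m^k).
\end{equation}
Use the first sum for $n<n_0$ and the second for $n\ge n_0$. Worker $n_0$ never appears, and the sums have at most $N^2/2$ terms in total. Cauchy--Schwarz and $\|\delta s\|^2\le2\|\delta a\|^2$ give
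\[
\|\delta y\|^2\le N^2\sum_{n\ne n_0}\|\delta g_n\|^2+2N^2\|\delta a\|^2 .
\]
By \eqref{eq:coco} and concavity of $t^{2/p}$, condition \eqref{eq:stab} holds with
\begin{equation}\label{eq:Omega}
\Omega(t)=2N^{3-2/p}H^{2/(1+\nu)}\,t^{2/p},\qquad\Gamma=2N^2 .
\end{equation}

\emph{Condition (U).} Each model differs from $\theta_{n_0}^k$ by a signed sum of distinct primal residuals. Hence
\[
\|\delta z\|^2\le2N\|\delta\theta_{n_0}\|^2+2N^2\|\delta b\|^2\le2N(M_{j,l}/\mu)^{2/p}+2N^2\|\delta b\|^2 .
\]

\emph{The condition of Remark \ref{rem:subspaces}.} Here $g_n^k=\nabla\hat f_n(\theta_n^k)+u_n^k$ with $u_n^k\in\partial h_n(\theta_n^k)\subset E_n$. By \eqref{eq:coco} and monotonicity of $\partial h_n$, we have $\|\delta\nabla\hat f_n\|^2=O(M_{j,l}^{2/p})$. By \eqref{eq:opt}, $\sum_n\delta u_n=-\sum_n(\delta\nabla\hat f_n+\delta s_n)$. Since the sum of the $E_n$ is direct, each $\|\delta u_n\|$ is at most a constant times $\|\sum_m\delta u_m\|$. Then \eqref{eq:flow} gives $\|\delta y\|^2=O(M_{j,l}^{2/p}+\|\delta a\|^2)$.

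\emph{The rates.} In all cases the hypothesis of Lemma~\ref{lem:band} holds, and $\Omega(\varepsilon^2)/\varepsilon^2$ is a constant multiple of $\varepsilon^{-\beta}$. Center $V_k$ at the limit of the iterates, so that $V_k\to0$. For every large $k_0$, the run restarted at $k_0$ has all its models in $\mathcal B'$. Apply Lemma~\ref{lem:band} to this run at the levels $2^i\varepsilon$, $i\ge0$. Only $O(\log(1/\varepsilon))$ levels are occupied. As $\varepsilon\to0$, this gives
\[
\#\{k:e_k>\varepsilon\}\le k_0+\frac{2C\sqrt{V_{k_0}}}{\varepsilon}+O\big(\varepsilon^{-\beta}+\log(1/\varepsilon)\big),
\]
where $C$ is absolute. If $\beta\ge1$, the count is $O(\varepsilon^{-\beta})$. If $\beta<1$, it is $o(1/\varepsilon)$, because $V_{k_0}$ can be made arbitrarily small. Whenever $e_k>0$, the count at $\varepsilon=e_k/2$ is at least $k$. So $e_k=O(k^{-1/\beta})$ in the first case and $e_k=o(1/k)$ in the second. Lemma~\ref{lem:basic}(ii) transfers these rates to $\E_k$. \qed

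\section{Proof of Theorem \ref{thm:complexity}}\label{app:complexity}

In this appendix, $c$ and $C$ denote positive absolute constants. With $\beta$ as above, put
\[
X=\frac{R^2}{\varepsilon^2}\ge1,\qquad\Lambda=\Big(\frac{N^{3+\nu}H^2}{\varepsilon^{2-2\nu}}\Big)^{\frac1{1+\nu}},\qquad\Psi(S)=S\log(1+X/S).
\]
The function $\Psi$ is increasing and concave with $\Psi(0+)=0$, and $\Psi(S)\le\min\{X,\sqrt{SX}\}$. For $\nu=1$ we have $\tau=N^2+\Lambda$, so $\Psi(\tau)\asymp\Psi(N^2)+\Psi(\Lambda)$.

\emph{Upper bound.} Now \eqref{eq:Omega} is valid along the whole run, and $\Omega(\varepsilon^2)/\varepsilon^2=2\Lambda$. Let $m_i$ be the number of $k$ with $2^i\varepsilon<e_k\le2^{i+1}\varepsilon$. Lemma~\ref{lem:basic}(i) gives $m_i\le5\cdot4^{-i}X$. Combining this with Lemma~\ref{lem:band},
\[
m_i\le C\big(2^{-i}\sqrt X+\min\{4^{-i}X,N^2\}+\min\{4^{-i}X,2^{-i\beta}\Lambda\}\big).
\]
The first $k$ with $e_k\le\varepsilon$ is $1+\sum_{i\ge0}m_i$. For every $S>0$ we have $\sum_i\min\{4^{-i}X,S\}\le C\Psi(S)$. This handles the second term, and also the third when $\nu=1$. When $\nu<1$ we have $\beta>0$, and the third term sums to $O_\nu(\min\{X,\Lambda\})$.

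\medskip
For the lower bound we construct runs that spiral slowly into the solution.

\begin{lemma}\label{lem:spiral}
For every $S\ge81$ and $A>0$ there are losses on $\R^4$ and an initial point with $V_0=A^2$ and
\[
e_k\ge cAS^{-1/2}\exp(-Ck/S)\qquad(k\ge1).
\]
If $S\le N^2$, all losses are zero. Otherwise, all are $(H',\nu)$-smooth on $\R^4$ with $H'=CS^\nu A^{1-\nu}N^{-(3+\nu)/2}$.
\end{lemma}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$. Suppose that real vectors $\phi_n,\psi_n\in\R^2$, real numbers $\chi,D$, and complex numbers $P$ and $\kappa\notin\{0,1\}$ satisfy
\begin{equation}\label{eq:ansatz}
\sum_{m\sim n}\phi_m=\chi\deg_n\phi_n+\psi_n,\qquad\psi_n\perp\phi_n,\qquad P^2+\kappa^2=1,\qquad\chi P=1+D\kappa .
\end{equation}
For $\zeta_0>0$ put $\zeta_k=\zeta_0(1-\kappa)^{-k}$, and define
\[
\theta_n^k=\zeta_k\phi_n\quad(n\in\mathcal N_t),\qquad\theta_n^k=P\zeta_k\phi_n\quad(n\in\mathcal N_h),\qquad\lambda^k=r^k/\kappa .
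\]
Since $\zeta_k-\zeta_{k-1}=\kappa\zeta_k$, the multiplier update holds. Also $\lambda_{n-1}^k-\lambda_n^k=\kappa^{-1}\sum_{m\sim n}(\theta_m^k-\theta_n^k)$, and $s_n^k=\kappa\sum_{m\sim n}\theta_m^k$ for heads. By \eqref{eq:ansatz}, the vector $g_n^k$ in \eqref{eq:opt} equals $\zeta_k\gamma_n$ for tails and $P\zeta_k\gamma_n$ for heads, where
\[
\gamma_n=D\deg_n\phi_n+(P/\kappa)\psi_n .
\]
In both constructions below we will have $|P|\le2$, $|\kappa|\asymp S^{-1/2}$ and $1\le|1-\kappa|^2\le1+3|\kappa|^2$, and the losses will satisfy
\begin{equation}\label{eq:grad}
\nabla f_n(\zeta\phi_n)=\zeta\gamma_n\qquad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|\le2\zeta_0 .
\end{equation}
The sequence is then a run of GADMM, and the origin is a saddle point. Choose $\zeta_0$ so that $\|w^0\|=A$. Then $e_k=|\kappa|\,|1-\kappa|^{-k}A$, which gives the stated bound.

\emph{Case $S\le N^2$.} Let $\varphi=\pi\lceil(N-1)/\sqrt S\,\rceil/(N-1)$. Then $\pi S^{-1/2}\le\varphi\le3\pi S^{-1/2}\le\pi/3$. Take $\phi_n=(\cos((n-1)\varphi),0)$, $\psi_n=0$, $\chi=\cos\varphi$, $D=0$, $P=1/\chi$ and $\kappa=\mathrm i\tan\varphi$. These satisfy \eqref{eq:ansatz}, including at the two ends of the chain. Since $\gamma_n=0$, zero losses satisfy \eqref{eq:grad}.

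\emph{Case $S>N^2$.} Put $\eta=S^{-1/2}<1/N$. Choose unit vectors $u_n\in\R^2$ such that $u_{n+1}$ is $u_n$ rotated by the angle $\varphi_n=\eta\min\{n,N-n\}/N$. By the Perron--Frobenius theorem there are $\chi>0$ and $t_n>0$, with $\max_nt_n=1$, such that
\[
\sum_{m\sim n}\ip{u_n,u_m}t_m=\chi\deg_nt_n\qquad\text{for all }n .
\]
Summing over $n$ shows that $1-\chi$ is the mean of the numbers $1-\cos\varphi_n\le\eta^2/8$ with weights $t_n+t_{n+1}$. Therefore
\[
\Big|\sum_{m\sim n}(t_m-t_n)\Big|=\Big|\sum_{m\sim n}(1-\ip{u_n,u_m})t_m-(1-\chi)\deg_nt_n\Big|\le\frac{\eta^2}4 .
\]
Summing over the first $n$ workers gives $|t_{n+1}-t_n|\le N\eta^2/4$, and hence $t_n\ge3/4$ for all $n$. The weights are thus comparable, and $1-\chi\asymp\eta^2$. The vectors $\phi_n=t_nu_n$ satisfy the first two relations in \eqref{eq:ansatz} with
\[
\|\psi_n\|=|t_{n+1}\sin\varphi_n-t_{n-1}\sin\varphi_{n-1}|\le2\eta/N,
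\]
where terms outside the chain are omitted.

Take $D=1-\chi^2\asymp\eta^2$. Let $\kappa$ be a root of $(1-D+D^2)\kappa^2+2D\kappa+D=0$, and put $P=(1+D\kappa)/\chi$. This quadratic equation is equivalent to $P^2+\kappa^2=1$. Its discriminant is $-4D(1-D)^2<0$, so
\[
|\kappa|^2=-\operatorname{Re}\kappa=\frac D{1-D+D^2}\asymp\eta^2,\qquad|1-\kappa|^2=1+3|\kappa|^2,\qquad|P|^2\le1+|\kappa|^2\le2 .
\]
Consequently $\|\gamma_n\|\le C/N$. With $^*$ denoting the conjugate transpose, $\varpi_n:=\gamma_n^*\phi_n=D\deg_nt_n^2\ge c\eta^2$.

Define $f_n(\theta)=\varpi_n\,\mathrm{hub}(|\gamma_n^*\theta|/\varpi_n)$, where $\mathrm{hub}(t)=t^2/2$ for $t\le2\zeta_0$ and $\mathrm{hub}$ continues along its tangent after that. This function is convex. Its gradient is $\gamma_n$ times the projection of $\gamma_n^*\theta/\varpi_n$ onto the disc of radius $2\zeta_0$, so \eqref{eq:grad} holds. The gradient is Lipschitz with constant $\|\gamma_n\|^2/\varpi_n\le CS/N^2$. It is bounded by $2\zeta_0\|\gamma_n\|\le CAN^{-3/2}$, because $A\ge\|z^0\|\ge\frac34\zeta_0\sqrt{N-1}$. A map that is $L$-Lipschitz and bounded by $B$ is $\nu$-H\"older with constant $L^\nu(2B)^{1-\nu}$. This gives $H'$.
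\end{proof}

\emph{Lower bound.} Fix a large absolute constant $C_1\ge16$. Call a pair $(S,A)$ of positive numbers \emph{admissible} if $C_1S\varepsilon^2\le A^2\le R^2$, and either $S\le N^2$ or $H'\le H$. For admissible pairs with $S\ge81$, Lemma~\ref{lem:spiral} gives
\begin{equation}\label{eq:lower}
K(\varepsilon)\ge cS\log\Big(1+\frac{A^2}{S\varepsilon^2}\Big).
\end{equation}

We first show that $K(\varepsilon)\ge c\sqrt X$. If $X<16N^2$, the pair $(X/C_1,R)$ is admissible. Then either \eqref{eq:lower} gives $K(\varepsilon)\ge cX$, or $X<81C_1$ and $K(\varepsilon)\ge1$ suffices.

If $X\ge16N^2$, let $d=1$, $u=2\varepsilon/\sqrt{N-1}$ and $t_0=R/(2\sqrt{N-1})$. Take $f_1(t)=(N-1)u|t|$ and let the other losses be zero. Set $\theta_n^k=t_0-ku$ for all $n$, and
\[
\lambda_n^k=-u\sum_{m\in\mathcal N_h,\ m>n}\deg_m\qquad(1\le n\le N-1).
\]
The degrees of the heads sum to $N-1$, so \eqref{eq:opt} holds as long as $ku\le t_0$. Moreover $V_0\le R^2/4+4N^2\varepsilon^2\le R^2$. Thus $e_k=2\varepsilon$ for all $k\le\sqrt X/4$, as required.

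For $S<81$, the right side of \eqref{eq:lower} is at most $9c\sqrt X$. So, after decreasing $c$, \eqref{eq:lower} holds for all admissible pairs. For a small absolute constant $c_1$, the following pairs are admissible.
\begin{itemize}
\item $S=\min\{N^2,X/C_1\}$ and $A=R$. This gives $K(\varepsilon)\ge c\Psi(N^2)$.
\item $S=\min\{c_1\Lambda,X/C_1\}$ and $A^2=C_1S\varepsilon^2$. This gives $K(\varepsilon)\ge c\min\{\Lambda,X\}$.
\item For $\nu=1$, $S=\min\{c_1\Lambda,X/C_1\}$ and $A=R$. This gives $K(\varepsilon)\ge c\Psi(\Lambda)$.
\end{itemize}
Every term of the upper bound is now matched. Undoing the normalization $\rho=1$ replaces $\Lambda$ by $\Lambda/\rho$. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

All runs below start with equal models and zero multipliers, so a translation of $\theta$ moves the initial point to zero. For statements (i) and (ii), we build a loss that makes GADMM rotate with frequency of order $\omega_i$ at distance of order $R_i$ from the solution. In Steps 1--4, constants depend only on $N$.

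\emph{Step 1: The losses.} Let $\sigma\in\{0,1\}$ and $p\ge4$. Take positive sequences with $\omega_1\le1/2$ and
\begin{equation}\label{eq:scales}
\omega_{i+1}\le\omega_i^2,\qquad R_{i+1}\le\omega_iR_i,\qquad\sigma R_i^{p-2}\le\omega_i^2 .
\end{equation}
Fix a smooth, compactly supported $\phi:\R\to\R$ with $\phi(t)=t$ on $[-1,1]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=\|\phi\|_\infty|\phi''|$. The $C^2$ function
\[
\Phi_0(\xi,q)=\xi q-\phi(\xi)\phi(q)+\psi(\xi)-\psi(q)
\]
is convex in $\xi$, concave in $q$, and zero on $[-1,1]^2$. Its Hessian is bounded, and so is $\nabla\Phi_0(\xi,q)-(q,\xi)$. Hence
\[
\Phi(\xi,q)=\sum_{i\ge1}\omega_iR_{i+1}^2\,\Phi_0\Big(\frac\xi{R_{i+1}},\frac q{R_{i+1}}\Big)+\frac\sigma p\big(|\xi|^p-|q|^p\big)
\]
is $C^2$, convex in $\xi$ and concave in $q$.

Let $\zeta=(\xi,q)$ with $\|\zeta\|\le R_i$. The terms of the series before the $i$th vanish at $\zeta$. The gradient of the $i$th term is $\omega_i(q,\xi)+O(\omega_iR_{i+1})$. For every $l$, the gradient of the $l$th term is $O(\omega_l\|\zeta\|)$. By \eqref{eq:scales},
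\begin{equation}\label{eq:Phi}
\|\nabla\Phi(\zeta)\|\le C\omega_i\|\zeta\|,\qquad\nabla\Phi(\zeta)=\omega_i(q,\xi)+O(\omega_i^2R_i)\qquad(\|\zeta\|\le R_i).
\end{equation}
For models $\theta=(\xi,t)\in\R^2$, define
\[
f_{n_1}(\xi,t)=\sup_q\Big\{qt-\frac\sigma p|q|^p\Big\},\qquad f_{n_2}(\xi,t)=\sup_q\{qt+\Phi(\xi,q)\},
\]
and let the other losses be zero. Both functions are closed and convex, and vanish at the origin. The pairs $(\theta,g)$ with $g\in\partial f_{n_2}(\theta)$ are exactly
\begin{equation}\label{eq:graph}
\theta=(\xi,-\Phi_q(\zeta)),\qquad g=(\Phi_\xi(\zeta),q),\qquad\zeta=(\xi,q)\in\R^2 .
\end{equation}
This is the usual rule for partial conjugates \citep{rock}, and we check it directly. If $t=-\Phi_q(\zeta)$, then $q$ attains the supremum, and convexity in $\xi$ shows that $g$ is a subgradient. Conversely, let $(u,q)\in\partial f_{n_2}(\xi,t)$. By biconjugation, for every $\xi'$,
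\[
\Phi(\xi',q)=\inf_{t'}\{f_{n_2}(\xi',t')-qt'\}\ge f_{n_2}(\xi,t)-qt+u(\xi'-\xi)\ge\Phi(\xi,q)+u(\xi'-\xi).
\]
So $u=\Phi_\xi(\zeta)$. The case $\xi'=\xi$ shows that $q$ attains the supremum, so $t=-\Phi_q(\zeta)$. In the same way, the pairs for $f_{n_1}$ are $\theta=(\xi,\sigma|q|^{p-2}q)$ and $g=(0,q)$. In particular, the origin is a saddle point, and we center $w^k$ there.

\emph{Step 2: The slow plane.} Consider any run. Let $\zeta^k$ be the parameter in \eqref{eq:graph} of $(\theta_{n_2}^k,g_{n_2}^k)$. The vectors $\theta^k$ and $g^k$ are linear in $(w^k,w^{k-1})$. So there is $C_0\ge1$ such that $\|\zeta^k\|$ and $\|g_{n_1}^k\|$ are at most $C_0\|w^{k-1}\|$. Put $\bar R_i=R_i/C_0$ and $L=n_2-n_1$.

Let $\Pi$ be the plane of states $w$ in which all tail models equal $(\xi,0)$, the multipliers on the links $n_1\le n<n_2$ equal $(0,q)$, and the other multipliers vanish. Decompose $w^k=w_\parallel^k+w_\perp^k$ orthogonally, with $w_\parallel^k\in\Pi$. The orthonormal coordinates of $w_\parallel^k$ are $(\sqrt{N-1}\,\bar\xi^k,\sqrt L\,\bar q^k)$. Here $\bar\xi^k$ is the mean first coordinate of the blocks $z_n^k$, and $\bar q^k$ is the mean second coordinate of $\lambda_{n_1}^k,\dots,\lambda_{n_2-1}^k$.

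Every model is within $O(e_k)$ of $\theta_{n_2}^k$. By \eqref{eq:flow}, $\lambda_n^k=g_{n_2}^k+O(e_k)$ for $n_1\le n<n_2$, and $\lambda_n^k=O(e_k)$ otherwise. Thus
\begin{equation}\label{eq:near}
\zeta^k=(\bar\xi^k,\bar q^k)+O(e_k),\qquad\|w_\perp^k\|\le C\big(e_k+\|\nabla\Phi(\zeta^k)\|\big).
\end{equation}
Summing \eqref{eq:opt} over all workers gives $\sum_na_n^k=-\sum_ng_n^k$. We also sum the multiplier updates over the links between $n_1$ and $n_2$. With $t_{n_1}^k$ the second coordinate of $\theta_{n_1}^k$, these two sums give
\[
(N-1)(\bar\xi^k-\bar\xi^{k-1})=-\Phi_\xi(\zeta^k),\qquad L(\bar q^k-\bar q^{k-1})=\Phi_q(\zeta^k)+t_{n_1}^k .
\]
Now suppose that $\|w^{k-1}\|\le\bar R_i$. Then $|t_{n_1}^k|\le\omega_i^2\|g_{n_1}^k\|$ by \eqref{eq:scales}. With $J$ the rotation of $\Pi$ by a right angle, \eqref{eq:Phi} and \eqref{eq:near} yield
\begin{gather}
\|w_\parallel^k-w_\parallel^{k-1}\|\le C\omega_i\|w^{k-1}\|,\qquad\|w_\perp^k\|\le C\big(e_k+\omega_i\|w^{k-1}\|\big),\label{eq:crude}\\
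w_\parallel^k-w_\parallel^{k-1}=\frac{\omega_i}{\sqrt{(N-1)L}}\,Jw_\parallel^k+O\big(\omega_ie_k+\omega_i^2R_i\big).\label{eq:rotate}
\end{gather}

The origin is the only saddle point. Otherwise, since saddle points form a convex set, there would be a constant run with $\|w^k\|=\bar R_i$ for every large $i$. For that run $e_k=0$, and \eqref{eq:crude} and \eqref{eq:rotate} would give $\bar R_i=O(\omega_iR_i)$, which is false for large $i$. By Lemma~\ref{lem:basic}(iii), every run therefore has $w^k\to0$.

\emph{Step 3: Every scale is visited.} Start with zero multipliers and all models equal to $(\xi^0,0)$, where $\xi^0$ is chosen so that $\|w^0\|=\bar R_1$. Then $w^0\in\Pi$. By Lemma~\ref{lem:basic}(i), $e_{k+m}\le\sqrt{5/m}\,\|w^k\|$. Choose first a large integer $m$, and then require $\omega_1$ to be small, both depending only on $N$. Then \eqref{eq:crude} with $i=1$ gives, for all $k\ge0$,
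\[
\|w_\perp^{k+m}\|\le\tfrac18\|w^k\|,\qquad\|w_\parallel^{k+m}-w_\parallel^k\|\le\tfrac18\|w^k\| .
\]
If $\|w_\parallel^k\|\ge\frac12\|w^k\|$, it follows that $\|w_\parallel^{k+m}\|\ge\frac38\|w^k\|$, and hence that $\|w_\parallel^{k+m}\|\ge\frac12\|w^{k+m}\|$. By induction, this applies to all multiples $k$ of $m$. Let $k_i$ be the first multiple of $m$ with $\|w^{k_i}\|\le\bar R_i$. Then $\|w_\parallel^{k_i}\|\ge\frac38\bar R_i$.

\emph{Step 4: Every scale takes long.} For $k>k_i$, \eqref{eq:rotate} and $Jw_\parallel^k\perp w_\parallel^k$ give
\[
\|w_\parallel^{k-1}\|\le\|w_\parallel^k\|+C(\omega_ie_k+\omega_i^2R_i).
\]
By Lemma~\ref{lem:basic}(i), the next $T$ step lengths sum to at most $\sqrt{5T}R_i$. So over these steps $\|w_\parallel^k\|$ drops by at most $C(\omega_i\sqrt T+\omega_i^2T)R_i$. Put $T_i=\lfloor c_0\omega_i^{-2}\rfloor$ with a small constant $c_0>0$. Then $\|w_\parallel^k\|\ge\bar R_i/4$ at $k=k_i+T_i$. At this $k$, \eqref{eq:rotate} gives $e_k\ge c\omega_iR_i-C\omega_ie_k-C\omega_i^2R_i$. Since $e_k$ is nonincreasing, we conclude that
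\begin{equation}\label{eq:slow}
e_{T_i}\ge c'\omega_iR_i\qquad\text{for all large }i .
\end{equation}
By Lemma~\ref{lem:basic}(ii), the same bound holds for $\E_{T_i}$ with another constant.

\emph{Proof of statement (i).} Take $\sigma=1$, $p=1+1/\nu$ and $\omega_i=R_i^{(p-2)/2}$. Choose $R_1$ small, and let $R_i$ decrease fast enough for \eqref{eq:scales}. Then $T_i\asymp R_i^{2-p}$, and \eqref{eq:slow} gives $\E_{T_i}\ge cT_i^{-p/(2p-4)}$. The exponent equals $(1+\nu)/(2-2\nu)$.

It remains to check regularity. We have $f_{n_1}(\xi,t)=|t|^{1+\nu}/(1+\nu)$, whose gradient is $\nu$-H\"older. The function $f_{n_2}$ is finite. For two pairs of the form \eqref{eq:graph}, let $\delta$ denote their difference, and let a bar denote the mean along the segment between their parameters. Then
\[
\delta t=-\bar\Phi_{\xi q}\,\delta\xi+|\bar\Phi_{qq}|\,\delta q,\qquad M:=\ip{\delta g,\delta\theta}=\bar\Phi_{\xi\xi}(\delta\xi)^2+|\bar\Phi_{qq}|(\delta q)^2 .
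\]
The mixed derivative is bounded. The $p$th-power terms give $\bar\Phi_{\xi\xi}\ge c|\delta\xi|^{p-2}$ and $|\bar\Phi_{qq}|\ge c|\delta q|^{p-2}$. The first identity therefore gives $|\delta q|^{p-1}\le C\|\delta\theta\|$. So the subgradient is unique and locally $\nu$-H\"older in $\theta$. The second identity gives $|\delta\xi|^p\le CM$. On bounded sets $\bar\Phi_{qq}$ and $M$ are bounded, so $(\delta t)^2\le C((\delta\xi)^2+M)\le CM^{2/p}$. This is (U) with $n_0=n_2$.

\emph{Proof of statement (ii).} Take $\sigma=0$ and $R_1=1$. Given $R_i$, choose $\omega_i$ small enough for the requirements above and for $\epsilon_{T_i}\le R_i/i$. Then set $R_{i+1}=\omega_iR_i$. By \eqref{eq:slow}, $\sqrt{T_i}\,\E_{T_i}\ge cR_i\ge c\,i\,\epsilon_{T_i}$ for all large $i$.

\emph{Proof of statement (iii).} Let $m\ge4$ be even with $1/(m-2)<\epsilon$, and let $f_n(t)=\deg_nt^m/m$. The origin is the only saddle point. Start with all models equal to $1/2$ and zero multipliers. By induction, all links carry the same numbers $x^k,z^k,y^k$, and \eqref{eq:opt} becomes
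\[
x^{k+1}+(x^{k+1})^{m-1}=z^k-y^k,\qquad z^{k+1}+y^{k+1}=x^{k+1}+y^k,\qquad y^{k+1}=(z^{k+1})^{m-1}.
\]
Let $\xi_k=z^k+y^k$, so that $\xi_1=x^1\in(0,1/2)$. If $k\ge1$ and $\xi_k\in(0,1/2)$, then $0<x^{k+1}<z^k<\xi_k$ and
\[
\xi_{k+1}=\xi_k-(z^k)^{m-1}-(x^{k+1})^{m-1}\in\big[\xi_k-2\xi_k^{m-1},\,\xi_k\big)\subset(0,1/2).
\]
So the increments of $\xi_k^{2-m}$ are bounded, and $\xi_k\ge ck^{-1/(m-2)}$. On the other hand, $w^k\to0$ gives $\xi_k\le\sqrt2\sum_{j>k}e_j$. Hence $e_k=O(k^{-1-\epsilon})$ is impossible, and Lemma~\ref{lem:basic}(ii) finishes the proof. \qed

\end{document}
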